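# A sharp well-posedness threshold for perturbed amplitude flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the perturbed amplitude-based model for phase retrieval is well posed. By this we mean that all data within a fixed relative error of $|Ax|$ have a unique minimizer, which is a Lipschitz function of the data. For Gaussian measurements and every Lipschitz perturbation rule $\epsilon_j=\epsilon(b_j)$, we determine the exact oversampling threshold. For $\epsilon(b)=\sqrt\alpha\,b$ it is $m/n=(1+\alpha)^{3/2}/\sqrt\alpha-\alpha$ in the real case, and twice this in the complex case. No rule reaches $3/2$ (real) or $3$ (complex), and zero or constant perturbations fail at every ratio. For $\epsilon(b)=\sqrt\alpha\,b$ we prove two further results. Below the real threshold, arbitrarily weak Gaussian noise creates exponentially many local minimizers next to the signal. With $\mathcal O(n)$ measurements, Perturbed Amplitude Flow computes a globally Lipschitz left inverse of $x\mapsto|Ax|$.

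## I. Introduction

### A. Problem Setup and Related Work

In this paper, we study the recovery of a signal $x\in\mathbb H^n$, $\mathbb H=\mathbb R$ or $\mathbb C$, from inexact magnitudes $b\approx|Ax|$, where $A=[a_1,\dots,a_m]^*$. Gao, Sun, Wang and Xu [1] proposed to minimize
$$
f_b(z)=\frac1m\sum_{j=1}^m\ell(a_j^*z,b_j),\qquad 
\ell(w,b)=\frac12\Big(\sqrt{|w|^2+\epsilon(b)^2}-\sqrt{b^2+\epsilon(b)^2}\Big)^2 \tag{1}
$$
by the iteration $z_{t+1}=z_t-\mu\nabla f_b(z_t)$, called *Perturbed Amplitude Flow* (PAF). Their model has one free perturbation for each measurement, which we generate by a *rule* $\epsilon:[0,\infty)\to[0,\infty)$. The rule $\epsilon\equiv0$ gives the usual amplitude model. For exact data and the *proportional rule* $\epsilon(b)=\sqrt\alpha\,b$ with $0.37\le\alpha\le29$, they proved local linear convergence from $\mathcal O(n)$ Gaussian measurements.

With exact data all rules have the same global minimizers. With inexact data each rule defines its own estimator. It is then natural to ask: *for which rules, and from how many measurements, is this estimator single-valued and continuous in the data?*

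Error bounds do not answer this question. For Gaussian measurements with $m\ge Cn$, every minimizer of the amplitude model lies within $C\|b-|Ax|\|/\sqrt m$ of the signal [2], [3]. See [4] for overparametrized versions. Such bounds compare a noisy solution with the signal, but they do not compare two noisy solutions at the scale of the difference between their data.

The closest work is that of Huang and Xu [5] on the amplitude model. They showed that every $A$ admits data with several minimizers. In the real case they proved uniqueness when $\|b-|Ax|\|\le c\min_j|a_j^*x|$, where $c$ depends on the conditioning of $A$. For Gaussian $A$ and a unit signal, this radius is of order $1/m$ at best, whereas $\|Ax\|\approx\sqrt m$. Balan and Zou [6] showed that $x\mapsto|Ax|$ has a globally Lipschitz left inverse whenever it is injective up to phase. Their inverse comes from Kirszbraun's theorem, and they give no algorithm for it.

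Other work concerns the landscape for a single data vector. Variants of (1) have no spurious local minimizers for exact real data and $m\ge Cn$ [7], while the intensity model loses local convexity when $m\ll n\log n$ [8]. The Kac–Rice method gives upper bounds on the number of local minimizers of general empirical risks [9]–[11].

### B. Our Contribution: The Well-Posedness Threshold

Let $d=1$ for $\mathbb H=\mathbb R$ and $d=2$ for $\mathbb H=\mathbb C$. Let $Y$ be the modulus of a standard Gaussian variable in $\mathbb H$. To a rule we attach
$$
\omega(b)=\frac{b^2}{b^2+\epsilon(b)^2},\qquad 
\kappa=\sup_{b>0}\sqrt{1+\frac{b^2}{\epsilon(b)^2}}-1,\qquad
\delta_\epsilon=\Big(\mathbb E\frac{\omega(Y)}{\omega(Y)+\kappa}\Big)^{-1}, \tag{2}
$$
with $\delta_\epsilon=\infty$ when $\kappa=\infty$. Here $\omega(b)$ is the radial curvature of $\ell(\cdot,b)$ at its minimum. The number $-\kappa$ is the infimum of the curvatures of $\ell$, and is approached at $w=0$.

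We prove three results.

1. The model is well posed for noise of norm $\eta\sqrt m$ when $m/(dn)$ is above $\delta_\epsilon$. Below $\delta_\epsilon$, noise of essentially bounded norm destroys uniqueness and continuity (Theorem II.1).
2. For the proportional rule with any $\alpha>0$ and $m\ge C_\alpha n$, PAF followed by a rescaling is a globally Lipschitz left inverse (Theorem II.2). For Gaussian measurements this is a constructive counterpart of [6], with an unspecified constant.
3. For real signals and the proportional rule, the same threshold governs typical noise. Below it, Gaussian noise of small level $\sigma$ produces at least $\exp(c\sigma n)$ local minimizers within $C\sigma$ of $x$ (Theorem III.1).

Formula (2) also singles out the proportional rule. Put $\alpha=\inf_{b>0}\epsilon(b)^2/b^2$ and $s=\sqrt{\alpha/(1+\alpha)}$. Then $\kappa=1/s-1$ and $\omega\le1/(1+\alpha)$, so
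$$
\delta_\epsilon\ \ge\ \delta(\alpha):=\frac{(1+\alpha)^{3/2}}{\sqrt\alpha}-\alpha=1+\frac1{s+s^2}\ >\ \frac32 .
$$
For a continuous rule with $\alpha>0$, the first inequality is an equality exactly when $\epsilon(b)=\sqrt\alpha\,b$. The table lists some critical ratios. The noisy experiment of [1] is complex, with $\alpha=1$ and $m=4.5n$, so its ratio lies above the threshold.

| Rule | Critical $m/n$, real | Critical $m/n$, complex |
|---|---|---|
| zero or constant | $\infty$ | $\infty$ |
| proportional, $\alpha=0.37$ | 2.266 | 4.532 |
| proportional, $\alpha=1$ | 1.828 | 3.657 |
| proportional, $\alpha=29$ | 1.513 | 3.026 |

The threshold comes from a balance of curvatures. Small noise can push only a few terms of (1) into their concave region. The other terms resist any motion of these few with a stiffness $\nu$, and the model is well posed when $\nu>\kappa$.

The equation for $\nu$ is the Marchenko–Pastur equation, which we derive as in [12]. The scalar problems in Section III are modeled on the leave-one-out analysis of [13]. Our use of Brouwer's theorem is in the spirit of classical arguments on Chebyshev sets.

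### C. Notations

The rule $\epsilon$ is fixed and Lipschitz. The $a_j$ are independent standard Gaussian vectors in $\mathbb H^n$, so $\mathbb E a_ja_j^*=I$. We let $n\to\infty$ with $m/(dn)\to\delta\in(1,\infty)$, and "w.h.p." means with probability tending to one. Constants $C,c>0$ do not depend on $n$. We use standard Gaussian concentration and net estimates [16] freely, including the fact that $\|A\|\le3\sqrt m$ w.h.p.

Gradients and adjoints refer to the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and $\nabla^2F[h]$ is the second derivative along $h$. Derivatives of $\ell$ are taken in $w$. We write $\operatorname{dist}(z,z')=\min_{|c|=1}\|z-cz'\|$, and uniqueness always means uniqueness up to a unimodular factor. The matrix $A_S$ consists of the rows of $A$ indexed by $S$.

The signal $x$ is a fixed unit vector, $y=|Ax|$, and
$$\mathcal B(r)=\{b\in[0,\infty)^m:\|b-y\|\le r\}.$$
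Multiplying rows of $A$ by unimodular numbers does not change $f_b$, so we arrange that $Ax=y$. In a basis beginning with $x$ we then have $A=[y,G]$, with $G$ standard Gaussian and independent of $y$. Set
$$
T=\{h\in\mathbb H^n:\operatorname{Im}x^*h=0\},\qquad Q_S(h)=\sum_{j\notin S}\omega(y_j)(\operatorname{Re}a_j^*h)^2 .
$$
Finally, $\nu>0$ is the unique solution of
$$
\mathbb E\frac{\omega(Y)}{\omega(Y)+\nu}=\frac1\delta . \tag{3}
$$
Thus $\delta>\delta_\epsilon$ means $\nu>\kappa$, and $\delta<\delta_\epsilon$ means $\nu<\kappa$.

## II. Well-Posedness of Perturbed Amplitude Flow

### A. The Threshold

The analysis rests on three lemmas, proved in Section IV. The first confines the minimizers to a neighborhood of the signal.

**Lemma II.1.** *For every $\rho>0$ there are $c,\eta>0$ such that, w.h.p., $f_b(z)\ge c$ whenever $\operatorname{dist}(z,x)\ge\rho$ and $b\in\mathcal B(\eta\sqrt m)$.*

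The second says that most terms of (1) keep their noiseless curvature.

**Lemma II.2.** *For all $\tau,\gamma>0$ there is $\rho\in(0,1)$ such that the following holds w.h.p. Suppose that $\|z-x\|\le\rho$, $\|z'-x\|\le\rho$ and $b\in\mathcal B(\rho\sqrt m)$. Then there is an* exceptional set *of at most $\gamma m$ indices such that, for every other $j$ and every $u\in[z,z']$, the function $\ell(\cdot,b_j)$ is smooth near $a_j^*u$ and*
$$
\big|\nabla^2\ell(a_j^*u,b_j)[v]-\omega(y_j)(\operatorname{Re}v)^2\big|\le\tau|v|^2\qquad(v\in\mathbb H). \tag{4}
$$

The third identifies the stiffness, simultaneously for all small sets of measurements.

**Lemma II.3.** *There is $c_0>0$ with the following property. For every $\tau\in(0,\nu/2)$ there is $\gamma>0$ such that, w.h.p., for all $S$ with $|S|\le2\gamma m$:*

*(a) every $h\in T$ satisfies $Q_S(h)\ge c_0m\|h\|^2$ and $Q_S(h)\ge(\nu-\tau)\|A_Sh\|^2$;*

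*(b) every $v\in\mathbb H^S$ equals $A_Sh$ for some $h\in T$ with $Q_S(h)\le(\nu+\tau)\|v\|^2$.*

Given $\tau$, we take $\gamma$ from Lemma II.3 and then $\rho$ from Lemma II.2. Part (a) gives $\|Ah\|^2\le CQ_S(h)$ on $T$, with $C$ independent of $\tau$.

**Theorem II.1.**

*(i) Let $\delta>\delta_\epsilon$. There are $\eta,r,\mu,C,c>0$ such that the following holds w.h.p. For every $b\in\mathcal B(\eta\sqrt m)$, the loss $f_b$ has a unique global minimizer $\hat x(b)$, and*
$$
\operatorname{dist}(\hat x(b),\hat x(b'))\le\frac C{\sqrt m}\|b-b'\|\qquad\big(b,b'\in\mathcal B(\eta\sqrt m)\big).
$$
*Whenever $\operatorname{dist}(z_0,x)\le r$, the PAF iterates satisfy $\operatorname{dist}(z_t,\hat x(b))\le(1-c)^t\operatorname{dist}(z_0,\hat x(b))$.*

*(ii) Let $1<\delta<\delta_\epsilon$, and let $L_n\to\infty$ arbitrarily slowly. Then, w.h.p., no choice of a global minimizer of $f_b$ is continuous in $b\in\mathcal B(L_n)$ with respect to $\operatorname{dist}$. Moreover, some $b\in\mathcal B(L_n)$ has two global minimizers at positive distance from each other.*

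*Proof of (i).* Here $\kappa<\nu$. By Lemma A.1 in the Appendix, $f_b$ is smooth and $\|\nabla^2f_b\|\le\Lambda:=9\max(1,\kappa)$.

Let $\|z-x\|\le\rho$ and $b\in\mathcal B(\rho\sqrt m)$, and let $S$ be the exceptional set. For $h\in T$, Lemmas II.2, II.3(a) and A.1 give
$$
m\nabla^2f_b(z)[h]\ge Q_S(h)-\tau\|Ah\|^2-\kappa\|A_Sh\|^2\ge\Big(1-C\tau-\frac\kappa{\nu-\tau}\Big)Q_S(h).
$$
For small $\tau$ there is therefore $\lambda>0$ such that
$$
\nabla^2f_b(z)[h]\ge2\lambda\|h\|^2\qquad(h\in T). \tag{5}
$$

Fix $r\in(0,\rho/3]$ with $2\lambda r^2+3\Lambda r\le\lambda$. Global minimizers exist because $f_b$ is coercive. For $b\in\mathcal B(\eta\sqrt m)$ we have $f_b(x)\le\eta^2/2$. If $\eta$ is small, Lemma II.1 shows that every global minimizer has a unimodular multiple in the convex set $\{z\in T:\|z-x\|\le r\}$. By (5), $f_b$ is strongly convex on this set. This proves uniqueness.

Let $\hat x,\hat x'$ be the minimizers in this set for $b,b'$. Since $\nabla f_b(\hat x)=\nabla f_{b'}(\hat x')=0$, inequality (5) and Lemma A.1 give
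$$
2\lambda\|\hat x'-\hat x\|^2\le\langle\nabla f_b(\hat x')-\nabla f_{b'}(\hat x'),\,\hat x'-\hat x\rangle\le\frac C{\sqrt m}\|b-b'\|\,\|\hat x'-\hat x\|.
$$
This is the Lipschitz bound.

Now let $\operatorname{dist}(z,\hat x)\le2r$. Rotate $z$ so that $\hat x^*z\ge0$, and put $h=z-\hat x$. Then $\operatorname{Im}\hat x^*h=0$, so $h$ is within $r\|h\|$ of $T$. By (5) and the choice of $r$, we have $\nabla^2f_b[h]\ge\lambda\|h\|^2$ on $[\hat x,z]$. Hence
$$\langle\nabla f_b(z),h\rangle\ge\lambda\|h\|^2,\qquad\|\nabla f_b(z)\|\le\Lambda\|h\|.$$
With $\mu=\lambda/\Lambda^2$ we obtain $\|h-\mu\nabla f_b(z)\|^2\le(1-\lambda^2/\Lambda^2)\|h\|^2$. Induction completes the proof. ∎

*Proof of (ii).* Since $\kappa>\nu$, we can fix $\beta>0$ with
$$\kappa_\beta:=\sqrt{1+\beta^2/\epsilon(\beta)^2}-1>\nu,$$
where $\kappa_\beta=\infty$ if $\epsilon(\beta)=0$.

We first show that, for small $\tau$,
$$
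a_1^*z\ne0\ \text{ if $z$ is a local minimizer of $f_b$, }\ \|z-x\|\le\rho,\ b\in\mathcal B(\rho\sqrt m),\ b_1=\beta. \tag{6}
$$
Suppose that $a_1^*z=0$. Let $S$ be the exceptional set together with the index $1$. Lemma II.3(b) provides $h\in T$ with $a_1^*h=1$, with $a_j^*h=0$ for the other $j\in S$, and with $Q_S(h)\le\nu+\tau$. Then
$$
\lim_{t\to0}\frac{m\big(f_b(z+th)+f_b(z-th)-2f_b(z)\big)}{t^2}\le-\kappa_\beta+Q_S(h)+\tau\|Ah\|^2\le-\kappa_\beta+\nu+C\tau<0 .
$$
This contradicts local minimality and proves (6).

Next we construct a family of data. Let $v\perp x$ be the shortest vector with $a_1^*v=1$. Its norm is the reciprocal of the norm of the first row of $G$, so $\|v\|\le2/\sqrt n$ w.h.p. For $w\in\mathbb H$ with $|w|\le\beta$, put
$$
x_w=x+(w-y_1)v,\qquad b(w)=\big(\beta,|a_2^*x_w|,\dots,|a_m^*x_w|\big).
$$
Then $a_1^*x_w=w$ and $x^*x_w=1$. Also $\|b(w)-y\|\le C(\beta+y_1)$, which is at most $\min(L_n,m^{1/4})$ w.h.p. Since $f_{b(w)}(x_w)\le C/m$, Lemma II.1 places every global minimizer of $f_{b(w)}$ within distance $\rho$ of $x$. We normalize these minimizers by $x^*z>0$.

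When $|w|=\beta$ the data are exact, and we claim that $x_w$ is the only normalized minimizer. Let $x_w+h$ be such a minimizer, so that $h\in T$. For $j$ outside the exceptional set $S$ of the segment $[x_w,x_w+h]$, the nonnegative function $t\mapsto\ell(a_j^*(x_w+th),b_j(w))$ vanishes at $t=0$ and $t=1$. So does its derivative, and hence its second derivative vanishes somewhere in between. Summing (4) over these $j$ gives $Q_S(h)\le\tau\|Ah\|^2\le C\tau Q_S(h)$. Thus $h=0$.

Suppose that a continuous choice $\hat x(w)$ of minimizer existed. Then $w\mapsto a_1^*\hat x(w)$ would be a continuous map from $\{|w|\le\beta\}$ to $\mathbb H$, equal to the identity on the boundary. By the intermediate value theorem or Brouwer's theorem it has a zero, contradicting (6).

Finally, if every $f_{b(w)}$ had a unique minimizer, that minimizer would be continuous in $w$ by compactness. So uniqueness fails for some $w$. ∎

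**Remark II.1.** The proofs use the form of $\ell$ only through its continuity, its positivity away from $|w|=b$, its Hessian near $|w|=b>0$ and at $w=0$, and, for (i), bounds as in Lemma A.1. The function $\omega$ need only be positive and continuous with $\mathbb E\omega(Y)<\infty$. Two other losses are therefore covered.

* The intensity loss $\frac14(|w|^2-b^2)^2$ has $\omega(b)=2b^2$ and $\kappa=\infty$. It satisfies (ii) at every ratio.
* The loss $\sqrt{(|w|^2-b^2)^2+s^2b^4}-sb^2$, with $s>0$, has a gradient that is Lipschitz in $(w,b)$, and has $\omega=4/s$ and $\kappa=2/\sqrt{1+s^2}$. Its threshold $1+\kappa/\omega$ tends to $1$ as $s\to0$. So the barrier $3/2$ is specific to model (1).

### B. A Lipschitz Left Inverse

We use the initialization of [14], which is also the one used in [1]. For $u\in\mathbb R^m$ put
$$W(u)=\frac1m\sum_{j=1}^m\big(\mathbb E\exp(-Y^2)-\exp(-u_j^2)\big)a_ja_j^*.$$
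Given $b\ne0$, let $\bar b=\|b\|/\sqrt m$, and let $z_0$ be a top eigenvector of $W(b/\bar b)$ with norm $\bar b$.

**Theorem II.2.** *Let $\epsilon(b)=\sqrt\alpha\,b$ with $\alpha>0$. There are $\delta_*,M,\mu,C,c>0$, depending only on $\alpha$, such that the following holds w.h.p. when $\delta>\delta_*$.*

*Theorem II.1(i) holds for all unit signals simultaneously. Moreover, there is a map $D:[0,\infty)^m\to\mathbb H^n$ with*
$$
\operatorname{dist}(D(|Ax|),x)=0,\qquad\operatorname{dist}(D(b),D(b'))\le\frac C{\sqrt m}\|b-b'\|
$$
*for all $x\in\mathbb H^n$ and all $b,b'\in[0,\infty)^m$. For every $b\ne0$, the PAF iterates started at $z_0$ satisfy*
$$
\operatorname{dist}\big(\Psi(z_t,b),D(b)\big)\le C(1-c)^t\,\bar b,\qquad\text{where}\quad\Psi(z,b)=\Big(1-M\frac{\||Az|-b\|}{\|b\|}\Big)_+z .
$$

*Proof.* Apply Lemma A.3(a),(b) with a small $\tau$, which yields $\theta$. For each unit $x$, normalize the rows so that $Ax=y\ge0$.

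If $h\in T$ is a unit vector, then $\operatorname{dist}(x+h,x-h)=2$. Also $\big||y_j+v|-|y_j-v|\big|\le2|\operatorname{Re}v|$ for all $v\in\mathbb H$. Lemma A.3(a) therefore gives $\|\operatorname{Re}Ah\|\ge\sqrt m/3$.

For $\delta\ge8/\theta$, Lemma A.2 shows that w.h.p. every unit $x$ has $y_j>t$ for all but $\theta m/4$ indices, with $t>0$ independent of $\delta$. Since $\|y\|\le3\sqrt m$, at most $\theta m/4$ indices have $y_j>6/\sqrt\theta$. So the proof of Lemma II.2 applies to all unit $x$ at once, with $\gamma=\theta$. For the exceptional set $S$ and unit $h\in T$ we obtain
$$
m\nabla^2f_b(z)[h]\ge\frac{\|\operatorname{Re}Ah\|^2}{1+\alpha}-(1+\kappa)\|A_Sh\|^2-9\tau m\ge\Big(\frac1{9(1+\alpha)}-(10+\kappa)\tau\Big)m.
$$
For small $\tau$ this gives (5), uniformly in $x$.

The proportional rule satisfies $\ell(w,b)\ge(|w|-b)^2/(8+8\alpha)$. Together with Lemma A.3(a), this gives Lemma II.1 uniformly in $x$. The proof of Theorem II.1(i) now applies, with constants independent of $\delta$. By Lemma A.3(c), after increasing $\delta_*$ and decreasing $\eta\le1/6$, we also have $\operatorname{dist}(z_0,x)\le r$ for all $b\in\mathcal B(\eta\sqrt m)$.

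By homogeneity, $\hat x(b)$ is well defined and locally $C/\sqrt m$-Lipschitz on the relatively open cone
$$\mathcal U_\eta=\{b\ge0:\ \|b-|Ax|\|<\eta\sqrt m\,\|x\|\text{ for some }x\}.$$
On this cone $\|x\|$ is comparable to $\bar b$, and $z_t$ converges linearly to $\hat x(b)$. Put $M=12/\eta$. Define $D(b)=\Psi(\hat x(b),b)$ on $\mathcal U_\eta$ and $D(b)=0$ elsewhere. Then $D$ inverts exact data.

If $\Psi(z,b)\ne0$, then $\||Az|-b\|<\|b\|/M$. This gives $\|b\|\le6\sqrt m\|z\|$, and hence $b\in\mathcal U_{\eta/2}$. Every nonzero point in the closure of $\mathcal U_{\eta/2}$ lies in $\mathcal U_\eta$. So, if $b\neq0$ lies outside $\mathcal U_\eta$, then $D$ vanishes near $b$ and $\Psi(z_t,b)=0$ for all $t$.

Where $\|z\|\le C\bar b$, the map $\Psi$ is locally $C$-Lipschitz in $z$ and locally $C/\sqrt m$-Lipschitz in $b$. This gives the convergence bound. It also shows that $D$ is locally $C/\sqrt m$-Lipschitz away from $0$. Since $\|D(b)\|\le C\bar b$ and the orthant is convex, the Lipschitz bound is global. ∎

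## III. Gaussian Noise Below the Threshold

The data in Theorem II.1(ii) are chosen with knowledge of $A$. We now take $b=|y+\sigma\xi|$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $A$. Above the threshold and for small $\sigma$, Theorem II.1(i) shows that $f_b$ has exactly one critical point in a fixed neighborhood of $x$. Below the threshold it has exponentially many.

**Theorem III.1.** *Let $\mathbb H=\mathbb R$, let $\epsilon(b)=\sqrt\alpha\,b$ with $\alpha>0$, and let $1<\delta<\delta(\alpha)$. There are $c,C,\sigma_0>0$ such that, for each fixed $\sigma\in(0,\sigma_0)$, w.h.p. $f_b$ has at least $\exp(c\sigma n)$ local minimizers in the ball $\|z-x\|\le C\sigma$.*

*Proof.* Here $\omega=1/(1+\alpha)$ is constant and $\nu=(\delta-1)\omega<\kappa$. We have $\ell(w,b)=b^2\psi(w/b)$, where $\psi\ge0$ is even, $\psi''\le1$, the derivatives $\psi'',\psi'''$ are bounded, and
$$\psi(1)=\psi'(1)=0,\qquad\psi''(1)=\omega,\qquad\psi''(0)=-\kappa.$$
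We will choose a small $\zeta$, a small $\tau$, a large $K\ge2$ and a small $\sigma_0$, in this order. In the proof, $C$ and $c$ depend only on $\alpha,\delta$, while $C_\tau$ may also depend on $\tau$. All statements hold w.h.p. Write $F=mf_b$.

**Step 1: scalar functions.** Let $P$ be the orthogonal projection onto the range of $A$, and put
$$\bar z=x+\sigma A^+\xi,\qquad p=A\bar z=y+\sigma P\xi,\qquad r=\omega(p-y-\sigma\xi).$$
Then $\|\bar z-x\|\le C\sigma$ and $A^\top r=0$. Hence, with $v=A(z-\bar z)$,
$$
F(z)-F(\bar z)=\sum_{j=1}^mH_j(v_j),\qquad H_j(t)=\ell(p_j+t,b_j)-\ell(p_j,b_j)-r_jt .
$$
Set $s_j=\sigma(|\xi_j|+|(P\xi)_j|)$ and $\theta_j=\min(s_j,s_j^2/y_j)$. We claim that
$$
|H_j'(0)|\le C\theta_j,\qquad-\tau t^2-C_\tau\theta_j^2\le H_j(t)\le t^2+C\theta_j^2\quad(t\in\mathbb R). \tag{7}
$$

If $s_j\le y_j/2$, then $b_j=y_j+\sigma\xi_j\ge y_j/2$, and the first bound follows by expanding $\psi'$ at $1$. Otherwise $|H_j'(0)|\le Cs_j\le2C\theta_j$. The upper bound on $H_j$ now follows from $H_j''\le1$.

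For the lower bound, $\ell\ge0$ gives $H_j(t)\ge-Cs_j^2-s_j|t|$. Fix a small $c_1>0$, and let $\tau'$ be small in terms of $c_1$ and $\tau$. There are three cases.

* If $s_j\ge\tau'y_j$, then $s_j\le\theta_j/\tau'$, and the last inequality suffices.
* If $s_j<\tau'y_j$ and $|t|\ge c_1y_j$, then $s_j\le\tau'|t|/c_1$, and it suffices again.
* If $s_j<\tau'y_j$ and $|t|<c_1y_j$, then $H_j$ is convex between $0$ and $t$, because $\psi''>0$ near $1$. Thus $H_j(t)\ge-C\theta_j|t|$.

This proves (7). Now define
$$
\Phi_j(t)=H_j(t)+\frac\nu2t^2=\ell(p_j+t,b_j)+\frac\nu2(p_j+t-q_j)^2+\text{const},\qquad q_j=p_j+\frac{r_j}\nu . \tag{8}
$$
Using (7) with $\nu/4$ in place of $\tau$, we get
$$
\Phi_j(t)\ge\frac\nu4t^2-C\theta_j^2,\qquad\min\Phi_j\le\Phi_j(0)=0. \tag{9}
$$

**Step 2: the distribution of the parameters.** Given $y$ and $\xi$, the law of $P\xi$ is invariant under orthogonal maps fixing these two vectors. On an enlarged probability space we may therefore write $P\xi=t_1y+t_2\xi+t_3g$, where $g\sim\mathcal N(0,I_m)$ is independent of $(y,\xi)$ and $t_3\ge0$. We have $\langle P\xi,y\rangle/m\to0$ and $\langle P\xi,\xi\rangle/m=\|P\xi\|^2/m\to1/\delta$. Hence
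$$(t_1,t_2,t_3)\to\big(0,\ 1/\delta,\ \sqrt{\delta-1}/\delta\big)\quad\text{in probability}.$$
In particular, $s_j\le2\sigma(y_j+|\xi_j|+|g_j|)$ for all $j$.

Let $B=\{j:y_j\le K\sigma\}$, and assume $K\sigma\le1$. The density of $Y$ is less than $1$, so the law of large numbers gives
$$
|B|\le K\sigma m,\qquad\sum_{j=1}^m\theta_j^2\le C\sigma^3m,\qquad\sum_{j\notin B}\theta_j^2\le\frac CK\sigma^3m. \tag{10}
$$
Let $J\subset B$ consist of the indices with
$$\sigma\le y_j\le2\sigma,\qquad0\le\xi_j\le1,\qquad\big|y_j+\sigma g_j/\sqrt{\delta-1}\big|\le\zeta\sigma/2.$$
Uniformly on $J$ we have $q_j=y_j+\sigma g_j/\sqrt{\delta-1}+o(1)$. Hence
$$
c\zeta\sigma m\le|J|\le\sigma m,\qquad\text{and}\qquad\sigma\le b_j\le3\sigma,\quad|p_j|\le C\sigma,\quad|q_j|\le\zeta\sigma\quad(j\in J). \tag{11}
$$

**Step 3: decoupling.** Put $\Phi_*=\sum_{j\in B}\min\Phi_j$, and let $E$ denote an error term of the form $(C\tau+C_\tau/K)\sigma^3m$. Take $\sigma_0$ so small that $|B|\le\gamma m$, $b\in\mathcal B(\rho\sqrt m)$ and $\|\bar z-x\|\le\rho/2$.

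Let $\|z-x\|\le\rho$, $h=z-\bar z$ and $v=Ah$. Let $S$ be the union of $B$ and the exceptional set of $[\bar z,z]$. By (4) and (7),
$$
\Big|H_j(v_j)-\frac\omega2v_j^2\Big|\le\tau v_j^2+C_\tau\theta_j^2\qquad(j\notin S). \tag{12}
$$
We use (12) outside $S$ and (7) on $S\setminus B$, followed by (10) and Lemma II.3(a):
$$
\begin{aligned}
F(z)-F(\bar z)&\ge\sum_{j\in B}H_j(v_j)+\tfrac12Q_S(h)-\tau\|v\|^2-E\\
&\ge\sum_{j\in B}\big(\Phi_j(v_j)-C\tau v_j^2\big)+\tau\|v\|^2-E.
\end{aligned}
$$
By (9), each summand is at least $(1-C'\tau)\Phi_j(v_j)-C''\tau\theta_j^2\ge\min\Phi_j-C''\tau\theta_j^2$. Therefore
$$
F(z)-F(\bar z)\ge\Phi_*+\tau\|A(z-\bar z)\|^2-E\qquad(\|z-x\|\le\rho). \tag{13}
$$

Conversely, prescribe $v_B\in\mathbb R^B$ with $\|v_B\|^2\le C\sigma^3m$. Lemma II.3(b) gives $h$ with $A_Bh=v_B$ and $Q_B(h)\le(\nu+\tau)\|v_B\|^2$. Then $\|h\|\le C\sigma^{3/2}$, so $z=\bar z+h$ is within $\rho$ of $x$. With $v$ and $S$ as before,
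$$(\nu-\tau)\|v_S\|^2\le Q_S(h)\le Q_B(h)\le(\nu+\tau)\|v_B\|^2 .$$
It follows that $\|v_{S\setminus B}\|^2\le C\tau\|v_B\|^2$. Combining this with (10), (12) and the upper bound in (7), we obtain
$$
F(z)-F(\bar z)\le\sum_{j\in B}\Phi_j(v_j)+E. \tag{14}
$$

**Step 4: a local minimizer for each sign vector.** Fix $\kappa'\in(\nu,\kappa)$ and $t_0>0$ such that $\psi''<-\kappa'$ on $[-t_0,t_0]$. Let $\varphi:\mathbb R\to[-1,1]$ be smooth, with $\varphi(t)=\operatorname{sign}t$ for $|t|\ge t_0$. Fix $\lambda\in(0,1)$ such that $\psi''+\lambda|\varphi''|\le-\kappa'$ on $[-t_0,t_0]$. These choices depend only on $\alpha$ and $\delta$.

For $u\in\{\pm1\}^J$, let $z^u$ minimize
$$F^u(z)=F(z)-\lambda\sigma^2\sum_{j\in J}u_j\,\varphi(a_j^\top z/b_j)$$
over the ball $\|z-x\|\le\rho$. Comparison with $x$ gives $F(z^u)\le C\sigma^2m$. By Lemma II.1, $z^u$ is an interior point when $\sigma_0$ is small.

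Suppose that $|a_i^\top z^u|\le t_0b_i$ for some $i\in J$. Since $b_i\ge\sigma$, the $i$-th term of $F^u$ has curvature at most $-\kappa'$ there. Let $S$ be the union of $B$ and the exceptional set of $z^u$. By Lemma II.3(b), choose $h$ so that $A_Sh$ is the $i$-th coordinate vector and $Q_S(h)\le\nu+\tau$. Then
$$\nabla^2F^u(z^u)[h]\le-\kappa'+\nu+C\tau<0,$$
which is impossible. So the added sum is constant near $z^u$, and $z^u$ is a local minimizer of $F$ itself.

**Step 5: counting.** Let $N_u$ be the number of $j\in J$ with $\operatorname{sign}(a_j^\top z^u)\ne u_j$. We bound $N_u$ by comparing $z^u$ with a point whose signs on $J$ are exactly $u$.

For $j\in B\setminus J$, let $v_j$ minimize $\Phi_j$. Then $|v_j|\le C\theta_j$ by (9).

For $j\in J$, write a minimizer of $\Phi_j$ as $w_j-p_j$. Then $|w_j|>t_0b_j$, since otherwise $\Phi_j''<0$ at that minimizer. Also $|w_j|\le C\sigma$ by (8) and (11). Put $v_j=u_j|w_j|-p_j$. Because $\ell$ is even in $w$,
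$$\Phi_j(v_j)\le\min\Phi_j+2\nu|q_j||w_j|\le\min\Phi_j+C\zeta\sigma^2 .$$

We have $\|v_B\|^2\le C\sigma^3m$, so Step 3 supplies a point $z$ satisfying (14). At this point $F^u(z)=F(z)-\lambda\sigma^2|J|$. The inequality $F^u(z^u)\le F^u(z)$, together with (13), yields
$$
2\lambda\sigma^2N_u+\tau\|A(z^u-\bar z)\|^2\le C\zeta\sigma^2|J|+2E. \tag{15}
$$
Choose $\zeta$ with $C\zeta\le\lambda/4$. By (11), we can then choose $\tau$ and $K$ so that $2E\le\lambda\sigma^2|J|/4$. Now (15) gives $N_u\le|J|/4$ and $\|z^u-\bar z\|\le C_\tau\sigma^{3/2}$. In particular, $\|z^u-x\|\le C\sigma$ for small $\sigma_0$.

Thus the Hamming balls of radius $|J|/4$ around the sign patterns of the vectors $A_Jz^u$ cover $\{\pm1\}^J$. By Hoeffding's inequality, each ball contains at most a fraction $\exp(-|J|/8)$ of the cube. So there are at least $\exp(|J|/8)$ distinct points $z^u$, and (11) finishes the proof. ∎

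**Remark III.1.** We do not treat the critical case $\delta=\delta_\epsilon$, the complex analogue of Theorem III.1, or the best $\delta_*$ in Theorem II.2.

## IV. Proof of Main Lemmas in Section II

### A. Proof of Lemma II.1

We first find $t>0$ such that, w.h.p., every $z$ with $\operatorname{dist}(z,x)\ge\rho$ satisfies
$$
\big||a_j^*z|-y_j\big|\ge t\quad\text{for at least $tm$ indices }j. \tag{16}
$$
After a rotation, $z=sx+z'$ with $s\ge0$, $z'\perp x$ and $(s-1)^2+\|z'\|^2\ge\rho^2$. We consider three cases.

*Case 1: $\|z'\|\le\rho/48$.* Then $|s-1|\ge\rho/2$. At least $m/2$ indices have $y_j\ge1/2$, and at most $m/4$ have $|a_j^*z'|>\rho/8$. So at least $m/4$ indices satisfy
$$\big||a_j^*z|-y_j\big|\ge|s-1|y_j-|a_j^*z'|\ge\rho/8.$$

*Case 2: $\|z\|\ge R$, with $R$ a large constant.* Apply Lemma A.2 to $|a^*z|$ on the unit sphere. It gives $|a_j^*z|\ge c\|z\|$ for at least $cm$ indices. At least half of these have $y_j\le C$, and (16) follows for large $R$.

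*Case 3: $\|z\|\le R$ and $\|z'\|\ge\rho/48$.* Condition on $y_j$. The event $\big||a_j^*z|-y_j\big|\le t$ says that a standard Gaussian variable lies within $t/\|z'\|$ of a given circle, or of two given points if $\mathbb H=\mathbb R$. The Gaussian density has uniformly bounded integrals over circles, so this event has probability at most $Ct/\rho$. Lemma A.2 now gives (16).

Let $b\in\mathcal B(\eta\sqrt m)$ with $\eta$ small. By Markov's inequality, all but $tm/2$ indices have $|b_j-y_j|\le t/2$ and $b_j\le C$. So at least $tm/2$ indices have $\big||a_j^*z|-b_j\big|\ge t/2$ and $b_j\le C$. On this range $\ell$ is bounded below by a positive constant, which proves the lemma. ∎

### B. Proof of Lemma II.2

Choose a compact interval $I\subset(0,\infty)$ that w.h.p. contains all but $\gamma m/2$ of the $y_j$. By formula (18) below, $\nabla^2\ell$ is jointly continuous near $\{(s,s):s\in I\}$, and $\nabla^2\ell(s,s)[v]=\omega(s)(\operatorname{Re}v)^2$.

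Hence there is $\zeta>0$ such that (4) holds on $[z,z']$ whenever $y_j\in I$ and each of
$$|a_j^*(z-x)|,\qquad|a_j^*(z'-x)|,\qquad|b_j-y_j|$$
is at most $\zeta$. By Markov's inequality, at most $19\rho^2m/\zeta^2$ indices violate one of these three conditions. This is at most $\gamma m/2$ for small $\rho$. ∎

### C. Proof of Lemma II.3

For a unit vector $h\in T$, the variable $\operatorname{Re}a_j^*h$ is the sum of $(x^*h)y_j$ and an independent Gaussian variable of variance $(1-(x^*h)^2)/d$. Its density is therefore bounded by an absolute constant.

By Lemma A.2, there are $\theta,t>0$ such that w.h.p. every such $h$ has $|\operatorname{Re}a_j^*h|>t$ for at least $\theta m$ indices. Also, w.h.p., all but $\theta m/4$ indices have $\omega(y_j)\ge c$. This proves $Q_S(h)\ge c_0m\|h\|^2$ for all $|S|\le\theta m/4$.

Let $M_S$ be the symmetric operator on $T$ that represents $Q_S$. Regard $A_S$ as a real linear map $T\to\mathbb H^S$, with adjoint $A_S^\top$, and put
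$$\Gamma_S=A_SM_S^{-1}A_S^\top,\qquad\chi_n=\frac1d\operatorname{tr}M_\emptyset^{-1}.$$
We claim that for every $\tau'\in(0,1)$ there is $\gamma>0$ such that, w.h.p.,
$$
\|\Gamma_S-\chi_nI\|\le\tau'\qquad(1\le|S|\le2\gamma m). \tag{17}
$$

Fix $S$, and condition on rows outside $S$ for which $\|M_S^{-1}\|\le1/(c_0m)$. Multiplying the rows in $S$ by unimodular numbers does not change the spectrum of $\Gamma_S$. So we may take these rows to be the original Gaussian ones.

For a unit $u\in\mathbb H^S$, the vector $A_S^\top u$ then has law $\mathcal N(0,I_T/d)$. By Bernstein's inequality, $\langle u,\Gamma_Su\rangle$ differs from $d^{-1}\operatorname{tr}M_S^{-1}$ by more than $\tau'/4$ with probability at most $2\exp(-c\tau'^2m)$. We take a union bound over $S$ and over a $1/4$-net of unit vectors $u$. It has at most $\exp(C\gamma\log(1/\gamma)m)$ terms. For small $\gamma$ we conclude that, w.h.p.,
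$$\big\|\Gamma_S-d^{-1}(\operatorname{tr}M_S^{-1})I\big\|\le\tau'/2\qquad(1\le|S|\le2\gamma m).$$
The operator $M_S^{-1}-M_\emptyset^{-1}$ is positive semidefinite, with rank at most $|S|$ and norm at most $1/(c_0m)$. Its trace is thus at most $2\gamma/c_0$, and (17) follows.

It remains to identify $\chi_n$. Put $\chi_{n,j}=\langle1,\Gamma_{\{j\}}1\rangle$. By (17), $\max_j|\chi_{n,j}-\chi_n|\to0$ in probability. The Sherman–Morrison formula gives
$$
dn-d+1=\operatorname{tr}(M_\emptyset^{-1}M_\emptyset)=\sum_{j=1}^m\frac{\omega(y_j)\chi_{n,j}}{1+\omega(y_j)\chi_{n,j}}.
$$
Dividing by $m$, we find that
$$\frac1m\sum_{j=1}^m\frac{\omega(y_j)\chi_n}{1+\omega(y_j)\chi_n}\to\frac1\delta .$$
The law of large numbers, strict monotonicity in $\chi_n$, and (3) imply that $\chi_n\to1/\nu$ in probability.

For small $\tau'$, the spectrum of every $\Gamma_S^{-1}$ therefore lies in $[\nu-\tau,\nu+\tau]$. Part (a) follows from $\|A_Sh\|^2\le\|\Gamma_S\|Q_S(h)$. For (b), take $h=M_S^{-1}A_S^\top\Gamma_S^{-1}v$. Then $A_Sh=v$ and $Q_S(h)=\langle v,\Gamma_S^{-1}v\rangle$. ∎

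## Appendix: Auxiliary Lemmas

**Lemma A.1.** *For every rule, $\ell(w,b)\le\frac12(|w|-b)^2$. If $\kappa<\infty$, then $\ell(\cdot,b)$ is smooth,*
$$-\kappa|v|^2\le\nabla^2\ell(w,b)[v]\le|v|^2,$$
*and $\nabla\ell$ is Lipschitz in $(w,b)$.*

*Proof.* The first bound holds because $s\mapsto\sqrt{s^2+\epsilon^2}$ is $1$-Lipschitz. Write $\epsilon=\epsilon(b)$ and $q=\sqrt{(b^2+\epsilon^2)/(|w|^2+\epsilon^2)}$. Wherever $|w|^2+\epsilon^2>0$,
$$
\nabla\ell=(1-q)w,\qquad\nabla^2\ell[v]=(1-q)|v|^2+q\,\frac{(\operatorname{Re}\bar wv)^2}{|w|^2+\epsilon^2}. \tag{18}
$$
Let $\kappa<\infty$. Then $\epsilon$ can vanish only at $b=0$, in which case $\ell(w,0)=|w|^2/2$. Otherwise $0\le q\le1+\kappa$, and the Hessian bounds follow.

Treating $b$ and $\epsilon$ as separate variables, we have $|w\,\partial_bq|\le1$ and $|w\,\partial_\epsilon q|\le1+q\le2+\kappa$. Since the rule is Lipschitz, $\nabla\ell$ is Lipschitz in $b>0$, and by continuity in $b\ge0$. ∎

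The next lemma is the usual net argument for the least singular value of a tall matrix, in a form that tolerates erasures.

**Lemma A.2.** *Let $R\ge1$ and $0<\theta<1-1/\delta$. Let $\mathcal K$ be a deterministic subset of the ball of radius $R$ in $\mathbb H^n$. Suppose that a real function $\phi$ satisfies*
$$|\phi(a,z)-\phi(a,z')|\le|a^*(z-z')|,\qquad\mathbb P(|\phi(a_j,z)|\le t)\le Rt$$
*for all $z,z'\in\mathcal K$ and $t>0$. Then there is $t>0$ such that, w.h.p., every $z\in\mathcal K$ has $|\phi(a_j,z)|>t$ for at least $\theta m$ indices. The same $t$ works for every larger $\delta$.*

*Proof.* Choose $\theta'>0$ with $(1-\theta-\theta')\delta>1$. Take a $t\sqrt{\theta'}/3$-net of $\mathcal K$ with at most $(C/t)^{dn}$ points.

If $z'$ is the net point nearest to $z$, then $|a_j^*(z-z')|>t$ for at most $\theta'm$ indices. So, if $z$ violates the conclusion, then $|\phi(a_j,z')|\le2t$ for at least $(1-\theta-\theta')m$ indices. The probability that some net point has this property is at most
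$$(C/t)^{dn}\,2^m\,(2Rt)^{(1-\theta-\theta')m}.$$
For small $t$ this tends to zero, and the bound improves as $\delta$ increases. ∎

**Lemma A.3.** *For every $\tau\in(0,1)$ there are $\theta,\eta,\delta_1>0$ such that, for $\delta>\delta_1$, the following hold w.h.p.*

*(a) $\||Az|-|Az'|\|\ge\frac13\sqrt m\operatorname{dist}(z,z')$ for all $z,z'$.*

*(b) $\|A_S\|^2\le\tau m$ whenever $|S|\le\theta m$.*

*(c) For every unit $x$ and every $b$ with $\|b-|Ax|\|\le\eta\sqrt m$, we have $\operatorname{dist}(z_0,x)\le C\tau$, where $C$ is an absolute constant.*

*Proof.* (a) Xia, Xu and Xu [15, Section 4] bound the ratio of $\|A\|$ to the best lower Lipschitz constant of $z\mapsto|Az|$. For Gaussian $A$ and large $m/n$, this ratio is w.h.p. arbitrarily close to $\sqrt{\pi/(\pi-2)}$ in the real case and to $\sqrt{4/(4-\pi)}$ in the complex case. Both numbers are less than $2.2$, and $\|A\|\ge0.9\sqrt m$ w.h.p.

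(b) For fixed $S$, we have $\|A_S\|\le C(\sqrt{|S|}+\sqrt n)+\frac12\sqrt{\tau m}$ with probability at least $1-2\exp(-c\tau m)$. For small $\theta$ and large $\delta_1$, a union bound over $S$ gives the claim.

(c) If $\|u-u'\|\le\tau\sqrt{\theta m}$, then $|u_j-u_j'|\le\tau$ outside a set of at most $\theta m$ indices. By (b), $\|W(u)-W(u')\|\le10\tau$.

For a fixed unit vector $x'$, we have $\mathbb EW(|Ax'|)=c_{\mathbb H}x'x'^*$, with $c_{\mathbb R}=2/(3\sqrt3)$ and $c_{\mathbb C}=1/4$. By Bernstein's inequality and a net, $W(|Ax'|)$ is within $\tau$ of its mean with probability at least $1-2\cdot9^{dn}\exp(-c\tau^2m)$.

Take $\eta=c\tau\sqrt\theta$ with $c$ small. For large $\delta_1$, w.h.p. the last estimate holds at every point of an $\eta$-net of the unit sphere, and all singular values of $A/\sqrt m$ are within $\eta$ of $1$. If $x'$ is the net point nearest to $x$, then $|\bar b-1|\le2\eta$ and $\|b/\bar b-|Ax'|\|\le\tau\sqrt{\theta m}$. Hence
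$$\|W(b/\bar b)-c_{\mathbb H}x'x'^*\|\le11\tau,$$
and the Davis–Kahan theorem gives (c). ∎

## References

[1] B. Gao, X. Sun, Y. Wang and Z. Xu, "Perturbed amplitude flow for phase retrieval," arXiv:1904.10307.

[2] M. Huang and Z. Xu, "The estimation performance of nonlinear least squares for phase retrieval," *IEEE Trans. Inf. Theory*, 2020.

[3] Y. Xia and Z. Xu, "The performance of the amplitude-based model for complex phase retrieval," arXiv:2204.05492.

[4] A. D. McRae, "Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes," arXiv:2511.19045.

[5] M. Huang and Z. Xu, "Uniqueness and stability for the solution of a nonlinear least squares problem," arXiv:2104.10841.

[6] R. Balan and D. Zou, "On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem," arXiv:1506.02092.

[7] J.-F. Cai, M. Huang, D. Li and Y. Wang, "The global landscape of phase retrieval I: perturbed amplitude models," arXiv:2112.07993.

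[8] K. Liu, Z. Wang and L. Wu, "The local landscape of phase retrieval under limited samples," arXiv:2311.15221.

[9] K. Asgari, A. Montanari and B. Saeed, "Local minima of the empirical risk in high dimension: general theorems and convex examples," arXiv:2502.01953.

[10] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969.

[11] A. Maillard, T. Bonnaire and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779.

[12] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

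[14] B. Gao and Z. Xu, "Phaseless recovery using the Gauss–Newton method," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[15] Y. Xia, Z. Xu and Z. Xu, "Stability in phase retrieval: characterizing condition numbers and the optimal vector set," arXiv:2404.07515.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
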